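# A TOTALLY ASYNCHRONOUS VALUE ITERATION METHOD FOR AVERAGE COST DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a value iteration method for finite average cost problems that converges when the states are updated in any order, at unrelated frequencies, and with unbounded communication delays. Each state must be updated infinitely often, and old information must eventually be replaced. The method has no reference state, shared cost estimate, or problem-dependent stepsize. Each state keeps a cost and a clock, and the clocks are exchanged over a strongly connected graph, which can always be arranged without changing the problem. When the optimal average cost is independent of the initial state, the method generates nested upper and lower bounds on it. Their gap is $O(1/\sqrt r)$ after $r$ rounds of updates, with explicit constants, and it also decreases geometrically, uniformly over all schedules. A second version, which interpolates the values it receives, converges geometrically for every finite multichain problem and every finite turn-based stochastic game, without decomposing the state space.

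**Key words.** dynamic programming, average cost, value iteration, asynchronous computation, Gauss–Seidel method, stochastic games

**AMS subject classifications.** 90C40, 49L20, 68W15, 91A15

## 1. Introduction.

A Markovian decision problem has states $1,\dots,n$, with $n\ge2$, and finite control sets $U(i)$. Using $u\in U(i)$ at state $i$ costs $g(i,u)$ and leads to state $j$ with probability $p_{ij}(u)$. We write $J_\mu(i)$ for the long-run average cost of a stationary policy $\mu$ started at $i$, and $J^*(i)$ for the optimal average cost. Let $e=(1,\dots,1)$, and let $T$ be the mapping with components

$$T_ih=\min_{u\in U(i)}\Big[g(i,u)+\sum_{j}p_{ij}(u)h(j)\Big].\tag{1}$$

Our first convergence result uses the following assumption, which is removed in section 3.

*Assumption 1:* Bellman's equation $Th^*=h^*+\lambda^*e$ has a solution $(\lambda^*,h^*)$.

This holds if and only if $J^*(i)$ is independent of $i$, and then $J^*(i)=\lambda^*$ [Put94]. It covers all unichain and all weakly communicating problems.

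For discounted problems, value iteration converges *totally asynchronously*: the order of the updates and the size of the delays are immaterial [Ber82], [BeT89]. The relative value iteration method for average cost [Whi63] lacks this property. It can diverge even when the states are updated cyclically, in Gauss–Seidel fashion.

Bertsekas [Ber98] obtained a convergent Gauss–Seidel method by iterating on a stochastic shortest path problem with costs $g-\lambda$, while slowly correcting $\lambda$. His result requires a state that is recurrent under all policies, and a stepsize below a problem-dependent threshold. The updates of $\lambda$ must be coordinated with those of $h$. Moreover, the error bounds of Odoni [Odo69] are lost unless Jacobi iterations are inserted. The purpose of this paper is to remove all four restrictions.

Our approach is to iterate on the problems with costs $g-\lambda$ *for all $\lambda$ at once*. State $i$ keeps a cost $h(i)$ and a *clock* $w(i)$, and its iterate for the parameter $\lambda$ is $h(i)-\lambda w(i)$.

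The clocks need a connected network. We therefore allow $U(i)$ to be enlarged to a finite set $\overline U(i)$ by *dummy controls*. These have transition probabilities, but they take no part in the minimization (1). Let $N(i)$ be the set of $j$ such that $p_{ij}(u)>0$ for some $u\in\overline U(i)$.

*Assumption 2:* The graph with arcs $(i,j)$, $j\in N(i)$, is strongly connected.

This is in force throughout, and it does not restrict the decision problem. A communicating problem needs no dummy controls. For any other problem, it suffices to add dummy transitions along the cycle $n\to n-1\to\cdots\to1\to n$.

Fix any $\delta\in(0,1)$, for example $\delta=1/2$, and put $c=1-\delta$. We start with an arbitrary $h^0$ and with $w^0=0$. State $i$ holds possibly outdated copies $\tilde h(j),\tilde w(j)$ for $j\in N(i)$. To update, it forms

$$Q(i,u)=g(i,u)+\sum_jp_{ij}(u)\tilde h(j),\qquad W(i,u)=1+\sum_jp_{ij}(u)\tilde w(j),\tag{2}$$

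$$\lambda(i)=\min_{u\in U(i)}\frac{Q(i,u)-h(i)}{W(i,u)-w(i)},\qquad \Delta=\min_{u\in\overline U(i)}W(i,u)-w(i)-c,\tag{3}$$

and sets

$$h(i):=h(i)+\lambda(i)\Delta,\qquad w(i):=w(i)+\Delta.\tag{4}$$

We call (2)–(4) the *basic method*. If all states update together using current values, then $w^k=k\delta e$ and $h^{k+1}=ch^k+\delta Th^k$. This is the standard method with the aperiodicity transformation of Schweitzer [Sch71].

Under any schedule, and for every $\lambda$, the update moves $h(i)-\lambda w(i)$ part of the way toward $T_i(\tilde h-\lambda\tilde w)-\lambda$. In particular it does so for the unknown $\lambda^*$, which makes the method stable. Convergence needs more, since relaxed iterations of nonexpansive mappings generally require restrictions on the delays [TBT90]. It comes from the margin $c$ that each state leaves in (3).

Call a *round* a period in which every state updates with information generated during that period. Our results are as follows.

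(a) The smallest and largest numbers $\lambda(i)$ computed in a round bracket the optimal cost and the cost of the current policy. These brackets are nested (Proposition 2).

(b) Under Assumption 1, after $r$ rounds every $\lambda(i)$ is within $O\big(H/\sqrt r+Hd/r\big)$ of $\lambda^*$. Here $H$ is the span of $h^0-h^*$, $d$ is the diameter of the problem with its dummy controls, and the implied constant depends only on $\delta$. The convergence is also geometric, uniformly over schedules (Proposition 1).

(c) A version that interpolates its copies converges geometrically without Assumption 1, and does so also for turn-based stochastic games (Proposition 3).

(d) A favorable Gauss–Seidel order improves the bounds by a factor determined by the direction of the transitions (Proposition 4).

To our knowledge, no earlier value iteration method with a fixed local update rule has been shown to converge totally asynchronously in this generality. The asynchronous scheme of Jalali and Ferguson [JaF90], as described in [Mah96], uses a common recurrent state and a separately generated estimate of $\lambda^*$. The reduction to a contraction in [AGQS19] also needs such a state. The method of [Ber98] has been adapted to risk-sensitive control in [APS26]. The asynchronous Q-learning results of [ABB01], [WYS24], [YuH26] use diminishing stepsizes and conditions on the relative update frequencies. The last of these treats multichain problems by first decomposing the transition graph.

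Asynchronism can also be circumvented, either by approximating with a discounted problem or by using a synchronizer [Awe85] to reproduce the Jacobi iterates. The former introduces an approximation error, and the latter forfeits any benefit from a good update order. In the example of section 4, that benefit is a factor of order $n^2$.

Several of our ingredients have precedents. Ratios like (3) appear in the bounds for semi-Markov problems of [Has71], [Sch71]. With one control per state, our method is a relative of push-sum averaging [KDG03] with running sums [HVD16], in which each node retains a fixed amount of weight instead of a fixed fraction. In the synchronous case, the $1/\sqrt r$ rate is the theorem of Baillon and Bruck [BaB96], [CSV14]. Zurek and Chen [ZuC26] combine that theorem with an error bound to obtain a geometric rate, and we use the same final step. Our main analytical task is to prove the $1/\sqrt r$ rate under an arbitrary schedule. For this we adapt the two-point maximum principle used for partial differential equations [IsL90], [AnC09].

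Section 2 analyzes the basic method, and section 3 treats multichain problems and games. Section 4 discusses the Gauss–Seidel implementation.

## 2. Convergence analysis.

It is convenient to allow any mapping of the form

$$T_ih=\Phi_i\Big(\big(g(i,u)+\textstyle\sum_jp_{ij}(u)h(j)\big)_{u\in U(i)}\Big),$$

where $\Phi_i$ is nondecreasing in each argument, and adding a scalar to all its arguments adds that scalar to its value. These properties imply

$$\Phi_i(q')-\Phi_i(q)\le\max_u\,(q'_u-q_u),\tag{5}$$

so $T$ is nonexpansive in the sup-norm $\|\cdot\|$. Examples of $\Phi_i$ are the minimum, the maximum, and the value of a matrix game. In this setting, $\lambda(i)$ is defined as the root $\lambda$ of

$$\Phi_i\big(Q(i,\cdot)-\lambda W(i,\cdot)\big)=h(i)-\lambda w(i).\tag{6}$$

The root exists and is unique when all $W(i,u)>w(i)$. It agrees with (3) when $\Phi_i$ is the minimum.

At each time $k=0,1,\dots$, some set of states is updated. Let $z^k(i)=(w^k(i),h^k(i))$ be the *point* held by $i$ just before these updates, and let $\overline w^k=\max_iw^k(i)$. The latest point of $j$ used by $i$, up to and including time $k$, is $z^{\tau_{ij}(k)}(j)$, where $0\le\tau_{ij}(k)\le k$. Before the first update of $i$ we put $\tau_{ij}(k)=0$.

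We require only that each state is updated infinitely often, and that $\tau_{ij}(k)$ is nondecreasing and tends to infinity. Messages may arrive out of order: the receiver enforces monotonicity by discarding a message whose clock is smaller than that of one already accepted.

Put $k_0=0$. Let $k_r$ be the first time such that every $i$ has been updated at some $k\in[k_{r-1},k_r)$ with $\tau_{ij}(k)\ge k_{r-1}$ for all $j\in N(i)$. *Round $r$* is the interval $[k_{r-1},k_r)$.

We use three problem constants:

- $d$ is the maximum over $i,j$ of the minimum expected time to reach $j$ from $i$, with dummy controls allowed.
- $p$ is the smallest positive transition probability, dummy controls included.
- $H=\max_i(h^0-h^*)(i)-\min_i(h^0-h^*)(i)$, where $h^*$ is any member of the set $S=\{h: Th=h+\lambda^*e\}$.

If $T$ is piecewise affine, as in (1), and Assumption 1 holds, there is a $\kappa\ge1$ such that

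$$\operatorname{dist}(x,S)\le\kappa\,\|Tx-x-\lambda^*e\|\qquad\text{whenever }\|x-h^0\|\le H.\tag{7}$$

Indeed, by Robinson's theorem [Rob81], the distance to the nonempty zero set of a piecewise affine mapping is at most a constant times the norm of the mapping, wherever that norm is small enough. Increasing the constant extends this to any bounded set. For weakly communicating problems, (7) holds for all $x$ [KCSB26], [ZuC26].

Let $\lambda^k(i)$ denote the root of (6) at time $k$. Our main result is the following.

**PROPOSITION 1.** *Let Assumptions 1 and 2 hold. For the basic method, under every schedule, we have the following.*

(a) *For $r\ge1$, $k\ge k_r$, and all $i$, we have $w^k(i)\ge\delta r$ and*

$$\left|\frac{h^k(i)-h^0(i)}{w^k(i)}-\lambda^*\right|\le\frac H{w^k(i)},\tag{8}$$

$$|\lambda^k(i)-\lambda^*|\le\frac Hc\left(\frac{21}{\sqrt{\overline w^k}}+\frac{2\delta d}{\overline w^k}\right)\le\frac Hc\left(\frac{21}{\sqrt{\delta r}}+\frac{2d}r\right).\tag{9}$$

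(b) *The sequence $h^k-\lambda^*w^k$ converges to some $h^\infty\in S$.*

(c) *Suppose that (7) holds, as it does when $T$ is piecewise affine. Put $D=(d+1)/p$ and $K=1+(800\kappa D/c)^2$. Then for all $i$ and $k$,*

$$\max\big\{\|h^k-\lambda^*w^k-h^\infty\|,\ c\,|\lambda^k(i)-\lambda^*|\big\}\le H\,2^{-\lfloor\overline w^k/K\rfloor}.\tag{10}$$

The next result gives a termination test. Let $\underline\beta_r$ and $\overline\beta_r$ be the smallest and largest values of $\lambda^k(i)$ among the updates of round $r$. In the case (1), let $\mu^k(i)$ be a control that attained the first minimum in (3) at the last update of $i$ before time $k$.

**PROPOSITION 2.** *For the basic method, the intervals $[\underline\beta_r,\overline\beta_r]$ are nested, and under Assumption 1 they contain $\lambda^*$. In the case (1), with or without Assumption 1,*

$$\underline\beta_r\le J^*(i)\le J_{\mu^k}(i)\le\overline\beta_r\qquad\text{for all }i\text{ and }k\ge k_r.$$

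There are finitely many stationary policies. Hence, under Assumptions 1 and 2, $\mu^k$ is optimal after a number of rounds that is bounded independently of the schedule.

With section 3 in mind, we prove our lemmas for a more general way of forming copies. The copy $\tilde z_i^k(j)=(\tilde w_i^k(j),\tilde h_i^k(j))$ that $i$ holds at time $k$ may be any average

$$\tilde z_i^k(j)=(1-\alpha)\,\tilde z_i^{k-1}(j)+\alpha\,z^{\tau_{ij}(k)}(j),\qquad\alpha=\alpha_{ij}^k\in[0,1],\tag{11}$$

with $\tilde z_i^{-1}(j)=z^0(j)$. When $i$ is not updated, $\alpha=0$. The basic method takes $\alpha=1$ at every update.

By induction, all clocks, including those of the copies, are nondecreasing in $k$, and

$$\tilde w_i^k(j)\le w^{\tau_{ij}(k)}(j),\qquad w^{k+1}(i)\le W^k(i,u)-c\quad\text{for all }u\in\overline U(i).\tag{12}$$

Thus the method is well defined, and $\overline w^{k+1}\le\overline w^k+\delta$. We call the segment from $z^k(i)$ to $z^{k+1}(i)$ the *move* of $i$ at time $k$. Unless it is a single point, its slope is $\lambda^k(i)$.

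For a point $z=(t,x)$ and a scalar $s$, write $z[s]=x-st$. Define

$$F_i^k(s)=\Phi_i\big(Q^k(i,\cdot)-sW^k(i,\cdot)\big)=T_i\big(\tilde z_i^k[s]\big)-s.$$

**LEMMA 1.** *If $z=(t,x)$ lies on the move of $i$ at time $k$, then for every $s$,*

$$F_i^k(s)-z[s]=\xi\,\big(\lambda^k(i)-s\big)\qquad\text{for some }\xi\in\big[c,\ \max_uW^k(i,u)-t\big].$$

*Proof.* Put $\lambda=\lambda^k(i)$. For each $u\in U(i)$,

$$Q^k(i,u)-sW^k(i,u)-z[s]=\big(Q^k(i,u)-\lambda W^k(i,u)-z[\lambda]\big)+(\lambda-s)\big(W^k(i,u)-t\big).$$

Since $z[\lambda]=z^k(i)[\lambda]$, equation (6) says that $\Phi_i$ vanishes on the vector of first terms on the right. The result follows from (5) and (12). □

In Lemmas 2–4, Assumption 1 holds and we take $\lambda^*=0$. No generality is lost: replacing $g$ by $g-\lambda^*$, and each point $(t,x)$ by $(t,x-\lambda^*t)$, preserves the iteration and subtracts $\lambda^*$ from every slope.

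The *live points of $j$ at time $k$* are the copies $\tilde z_i^k(j)$ and the points $z^m(j)$ with $\tau_{ij}(k)\le m\le k$, for all $i$ such that $j\in N(i)$. They include $z^k(j)$. For $h^*\in S$, let $R^k(h^*)$ be the maximum of $|x-h^*(j)|$ over all $j$ and all live points $(t,x)$ of $j$.

**LEMMA 2.** *The sequence $R^k(h^*)$ is nonincreasing, and $|\lambda^k(i)|\le2R^k(h^*)/c$.*

*Proof.* Both $h^k(i)$ and $F_i^k(0)$ are within $R^k(h^*)$ of $h^*(i)$, so Lemma 1 gives the second assertion. It also shows that $F_i^k(0)-h^{k+1}(i)$ has the sign of $\lambda^k(i)$. Since $h^{k+1}(i)-h^k(i)$ is a nonnegative multiple of $\lambda^k(i)$, the value $h^{k+1}(i)$ lies between $h^k(i)$ and $F_i^k(0)$. Finally, every live point of $i$ at time $k+1$ is an average of $z^{k+1}(i)$ and live points of $i$ at time $k$. □

The next lemma is the heart of the analysis. Its proof bounds how far the trajectory of a state can rise relative to a line of slope $s$, simultaneously for all $s\ge0$.

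**LEMMA 3.** *Let $\bar k<k$, $h^*\in S$, and $B=2R^{\bar k}(h^*)$. If $L=\overline w^k-\overline w^{\bar k}>0$, then for all $i$,*

$$|\lambda^k(i)|\le\frac Bc\left(\frac{21}{\sqrt L}+\frac{2\big(\overline w^k-w^k(i)\big)}L\right).\tag{13}$$

*Proof.* By Lemma 2 we may assume that $B>0$ and $L>400$. It suffices to bound $\lambda^k(i)$ from above. The lower bound follows on replacing $g$, $h$, and $\Phi_i(q)$ by $-g$, $-h$, and $-\Phi_i(-q)$.

Subtract $\overline w^{\bar k}$ from all clocks, so that $\overline w^k=L$. The moves of $j$ at times $\bar k,\dots,k-1$ form the graph of a piecewise linear function $X_j$ on $[w^{\bar k}(j),w^k(j)]$. We call this graph the *curve* of $j$. The live points at time $\bar k$ are called *old*, and their clocks are nonpositive. By Lemma 2, the costs of all old points and curve points of $j$ lie in an interval of length $B$.

For $s\ge0$ and $t\le L$, define

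$$\psi(s,t)=B\big(\max\{0,\,2-s/\theta\}\big)^2+\epsilon\,(L+1-t),\qquad\theta=\frac{10B}{c\sqrt L},\quad\epsilon=\frac{2B}L.$$

This function is affine in $t$ and is at least $\epsilon$. For $0\le\eta\le s$, it satisfies

$$\psi(s-\eta,t)+\psi(s+\eta,t)\le2\psi(s,t)+2B\eta^2/\theta^2.\tag{14}$$

Let $z,z'$ be old points or curve points of the same state, with clocks $t\le t'$. Then

$$z'[s]-z[s]\ge\psi(s,t')\quad\Longrightarrow\quad s>\theta,\quad t'>L/2,\quad t>0.\tag{15}$$

To see this, note that $z'[s]-z[s]\le B-s(t'-t)$, whereas $\psi(s,t')>B$ if $s\le\theta$ or $t'\le L/2$. If $s>\theta$, $t'>L/2$, and $t\le0$, then $z'[s]-z[s]\le B-\theta L/2<0$.

Let $V$ be the maximum of $z'[s]-z[s]-\psi(s,t')$ over all $s\ge0$ and all pairs $z,z'$ on the same curve with $t\le t'$. The maximum is attained, because $s$ may be restricted to $[0,2\theta]$. Put $V^+=\max\{V,0\}$.

*Step 1.* We show that for $\bar k\le m\le m'\le k$ and $s\ge0$,

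$$F_i^{m'}(s)-F_i^m(s)\le\psi\Big(s,\ \min_uW^{m'}(i,u)-1\Big)+V^+.\tag{16}$$

Fix $j\in N(i)$ and consider the list

$$\tilde z_i^{\bar k}(j),\ z^{\tau_{ij}(\bar k+1)}(j),\ \dots,\ z^{\tau_{ij}(m')}(j).$$

Its members are old points or curve points, and their clocks are nondecreasing. By (11), $\tilde z_i^m(j)$ is the mean of a random member $Z$ of the part of the list up to time $m$. Also by (11), $\tilde z_i^{m'}(j)$ is an average of $\tilde z_i^m(j)$ and the subsequent members. It is therefore the mean of a random member $Z'$ that equals $Z$ or comes later in the list.

If $t'$ is the clock of $Z'$, then

$$Z'[s]-Z[s]\le\psi(s,t')+V^+.$$

This follows from (15) when $Z$ has a nonpositive clock, and from the definition of $V$ otherwise. Since $\psi$ is affine in its second argument, taking expectations gives

$$\tilde z_i^{m'}(j)[s]-\tilde z_i^m(j)[s]\le\psi\big(s,\tilde w_i^{m'}(j)\big)+V^+.$$

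Averaging with the weights $p_{ij}(u)$ and applying (5) proves (16).

*Step 2.* We show that $V<0$. Suppose that $V\ge0$, and let it be attained at $s$ and at the points $z,z'$ of the curve of some state $i$, with clocks $t\le t'$. By (15), $s>\theta$ and $t>0$. Since $\psi>0$, we also have $t<t'$.

The left slope of $X_i$ at $t$ is at most $s$, since otherwise a slight decrease of $t$ would increase the quantity maximized. Let $m$ be the time of the move that contains $z$ and the curve points just to its left. By Lemma 1,

$$F_i^m(s)\le z[s].\tag{17}$$

Put $y(v)=X_i(v)-sv-z[s]$, so that $y(t)=0$ and $y(t')=\psi(s,t')+V$. Let $\ell=\min\{c/2,\,t'-t\}$. We claim that

$$\frac{y(t')-y(t'-\ell)}\ell\ge\frac{2\epsilon}c.\tag{18}$$

If $\ell=t'-t$, this holds because $y(t')\ge\epsilon$. Otherwise $\ell=c/2$, and we set

$$\eta=\frac{\theta^2\ell}{4B}=\frac{25\epsilon}{4c}\le\theta<s.$$

The definition of $V$, applied with the slopes $s-\eta$ and $s+\eta$, gives

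$$\begin{aligned}y(t')+\eta(t'-t)&\le\psi(s-\eta,t')+V,\\ y(t'-\ell)-\eta(t'-\ell-t)&\le\psi(s+\eta,t')+\epsilon\ell+V.\end{aligned}$$

Add these inequalities, and use (14) together with $2B\eta^2/\theta^2=\eta\ell/2$. The result is

$$y(t')+y(t'-\ell)+\eta\ell\le2y(t')+\eta\ell/2+\epsilon\ell.$$

Thus the left side of (18) is at least $\eta/2-\epsilon\ge2\epsilon/c$, as claimed.

By (18), some linear piece of $y$ on $[t'-\ell,t']$ has slope at least $2\epsilon/c$. Let $v$ be the right endpoint of the last such piece, and let $m'\ge m$ be the time of the corresponding move. The slopes on $[v,t']$ are less than $2\epsilon/c$, so $y(v)\ge y(t')-\epsilon$. Since $\lambda^{m'}(i)-s\ge2\epsilon/c$, Lemma 1 and (17) give

$$F_i^{m'}(s)-F_i^m(s)\ge y(v)+2\epsilon\ge y(t')+\epsilon=\psi(s,t'-1)+V.$$

But (12) gives $\min_uW^{m'}(i,u)\ge v+c>t'$. Because $\psi$ is strictly decreasing in its second argument, this contradicts (16). Hence $V<0$.

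*Step 3.* Fix any $i$, and put $t'=w^k(i)$ and $s=2\theta$. If $t'\le L/2$, the required bound follows from Lemma 2, and if $\lambda^k(i)\le s$, it is immediate. Assume neither holds.

Let $t$ minimize $X_i(t)-st$ over the curve of $i$. Since $sL/2>B$, we have $t>0$, and the left slope of $X_i$ at $t$ is at most $s$. As in (17), there is an $m\in[\bar k,k)$ with

$$F_i^m(s)\le X_i(t)-st\le z^k(i)[s].$$

Lemma 1 and (16), with $V^+=0$, now give

$$c\big(\lambda^k(i)-2\theta\big)\le F_i^k(s)-F_i^m(s)\le\psi(2\theta,t'-1)=\epsilon\,(L+2-t').$$

Substituting the values of $\theta$ and $\epsilon$, and using $4/L\le1/\sqrt L$, we obtain (13). □

**LEMMA 4.** *Suppose that $\overline w^k\to\infty$. Suppose also that for some $D\ge2$ and all $k\ge\bar k$, every live point has clock at least $\overline w^k-D$. Then $R^k(h^\infty)\to0$ for some $h^\infty\in S$.*

*If in addition $\operatorname{dist}(h^k,S)\le\kappa\|Th^k-h^k\|$ for all $k\ge\bar k$, with $\kappa\ge1$, then for every $h^*\in S$ and $k\ge\bar k$,*

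$$\max\big\{\|h^k-h^\infty\|,\ c|\lambda^k(i)|\big\}\le2R^{\bar k}(h^*)\,2^{-\lfloor(\overline w^k-\overline w^{\bar k})/K\rfloor},\qquad K=1+(800\kappa D/c)^2.$$

*Proof.* Use the notation and the shifted clocks of the preceding proof. Take $k$ so large that $L\ge D^2$, and put $\sigma=50B/(c\sqrt L)$.

A move that ends at a clock greater than $L/2$ occurs at a time $m$ with $\overline w^m>L/2-1\ge L/4$. By Lemma 3, its slope has absolute value at most

$$\frac Bc\Big(\frac{42}{\sqrt L}+\frac{8D}L\Big)\le\sigma.$$

Similarly, $|\lambda^k(i)|\le\sigma$. It follows that every old point or curve point $(t,x)$ of $j$ satisfies

$$|x-h^k(j)|\le\sigma(L-t).\tag{19}$$

For $t\ge L/2$ this comes from the slope bound, and for $t<L/2$ it comes from $B\le\sigma L/2$.

Inequality (19) is preserved by averaging, so it holds for all live points at time $k$. The cost of each live point of $j$ is therefore within $D\sigma$ of $h^k(j)$. In particular, $|T_ih^k-F_i^k(0)|\le D\sigma$. Lemma 1 gives $|F_i^k(0)-h^k(i)|\le(1+D)\sigma$. Hence

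$$\|Th^k-h^k\|\le3D\sigma,\qquad R^k(h')\le\|h^k-h'\|+D\sigma\quad\text{for all }h'\in S.\tag{20}$$

The sequence $h^k$ is bounded by Lemma 2, and $\sigma\to0$ as $k\to\infty$. By (20), any limit point $h^\infty$ belongs to $S$, and $R^k(h^\infty)\to0$ along a subsequence. By Lemma 2, the whole sequence $R^k(h^\infty)$ tends to zero.

For the rate, put $R^k=\inf_{h^*\in S}R^k(h^*)$. Combining (20) with the error bound and taking the infimum over $h^*$, we get

$$R^k\le\frac{400\,\kappa D}{c\sqrt L}\,R^{\bar k}.$$

The same argument applies with any later time in place of $\bar k$. Thus $R^k$ is at least halved whenever $\overline w^k$ advances by $K-1$. Since $\overline w^k$ advances by less than 1 at each time, $R^k\le2^{-\lfloor L/K\rfloor}R^{\bar k}$ for all $k\ge\bar k$. Finally, Lemma 2 shows that $\|h^k-h^\infty\|$ and $c|\lambda^k(i)|$ are at most $2R^k$. □

*Proof of Proposition 1.* An update sets

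$$w(i)=\delta+\min_{u\in\overline U(i)}\sum_jp_{ij}(u)\tilde w(j).$$

The smallest clock therefore increases by at least $\delta$ in each round. By (12), for all $i$, $k$, and $u\in\overline U(i)$,

$$w^k(i)\le\delta+\sum_jp_{ij}(u)\tilde w_i^k(j)\le\delta+\sum_jp_{ij}(u)w^k(j).\tag{21}$$

Iterating (21) along a policy that reaches a given state $j$ in minimum expected time gives $w^k(i)\le\delta d+w^k(j)$. Hence $\overline w^k-w^k(j)\le\delta d$ for all $j$. The first inequality in (21) then gives, for $j\in N(i)$,

$$p\,\big(\overline w^k-\tilde w_i^k(j)\big)\le\delta+\overline w^k-w^k(i)\le\delta(d+1).$$

Thus all live clocks are at least $\overline w^k-D$, where $D=(d+1)/p\ge2$.

Normalize $\lambda^*$ to zero, and add a constant to $h^*$ so that $R^0(h^*)=H/2$. Lemma 2 gives $\|h^k-h^0\|\le H$, which is (8) and shows that (7) applies to the iterates. Lemma 3 with $\bar k=0$ gives (9). Lemma 4 with $\bar k=0$ gives (b) and (c). □

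*Proof of Proposition 2.* Put $s=\overline\beta_r$. We show by induction that all updates from time $k_{r-1}$ onward have $\lambda^k(i)\le s$. This holds in round $r$ by definition. Let $k\ge k_r$, and suppose it holds before time $k$. Then $z^m(j)[s]$ is nonincreasing in $m$ on $[k_{r-1},k]$, for every $j$.

Let $m$ be the time of the last update of $i$ before $k$. The copies used in that update date from time $k_{r-1}$ or later. By Lemma 1,

$$T_i\big(\tilde z_i^m[s]\big)-s\le z^{m+1}(i)[s]=z^k(i)[s].\tag{22}$$

The left side cannot increase if these copies are replaced by more recent points, up to time $k$. Using the copies held at time $k$, we get $F_i^k(s)\le z^k(i)[s]$. By Lemma 1 this means $\lambda^k(i)\le s$, which completes the induction.

Using the current points in (22) instead, we get $Tx\le x+se$ for $x=z^k[s]$. Then $T^Nx\le x+Nse$ for all $N$, so under Assumption 1 we have $\lambda^*\le s$.

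In the case (1), the control $u=\mu^k(i)$ satisfies

$$Q^m(i,u)-sW^m(i,u)-z^{m+1}(i)[s]=\big(\lambda^m(i)-s\big)\big(W^m(i,u)-w^{m+1}(i)\big)\le0.$$

So (22) holds with the control fixed at $\mu^k(i)$, and the same argument gives $J_{\mu^k}\le se$.

With $s=\underline\beta_r$ and the inequalities reversed, we obtain $\lambda^k(i)\ge s$ and $Tx\ge x+se$. These give the lower bounds. □

## 3. Convergence analysis of the multichain version.

We now drop Assumption 1. Each $\Phi_i$ is either a minimum or a maximum, denoted by $\operatorname{opt}$. This covers all finite Markovian decision problems and all finite turn-based zero-sum stochastic games.

We use the theorem of Kohlberg [Koh80]: for every piecewise affine nonexpansive $T:\Re^n\to\Re^n$, there are vectors $\chi$ and $b$ such that

$$T(b+t\chi)=b+(t+1)\chi\qquad\text{for all }t\ge0.\tag{23}$$

It follows that $\chi=\lim_NT^Nh/N$ for every $h$. This vector is $J^*$ in a decision problem and the average cost value in a game.

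Dividing (23) by $t$ and letting $t\to\infty$ gives

$$\chi(i)=\operatorname*{opt}_{u\in U(i)}\sum_jp_{ij}(u)\chi(j).\tag{24}$$

Let $U^*(i)$ be the set of controls attaining this optimum, and define

$$\hat T_ix=\operatorname*{opt}_{u\in U^*(i)}\Big[g(i,u)-\chi(i)+\sum_jp_{ij}(u)x(j)\Big].$$

Equation (24) and the equation $\hat Tx=x$ are the multichain optimality equations.

The basic method converts differences of clocks into costs at the single rate $\lambda(i)$. This is inappropriate when the successors of $i$ have different average costs. We avoid the conversion by keeping all the copies held by a state at a common clock.

Suppose that $i$ is to be updated, that its copies have clock $a$, and that the latest points it has received are $(w'(j),h'(j))$, $j\in N(i)$. It first applies (11) with

$$a^+=\min_{j\in N(i)}w'(j),\qquad\alpha_{ij}=\frac{a^+-a}{w'(j)-a},\tag{25}$$

where $0/0=0$. All its copies then have clock $a^+$. It next performs (2)–(4), with $\operatorname{opt}$ in the formula for $\lambda(i)$. We call this the *multichain version*, and we again write $\mu^k(i)$ for the control last selected at $i$.

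**PROPOSITION 3.** *Consider any finite Markovian decision problem or turn-based stochastic game, with dummy controls added if needed for Assumption 2. There are constants $C$ and $\rho<1$, independent of the schedule, with the following property. For every schedule of the multichain version, there is a solution $b^\infty$ of $\hat Tx=x$ such that*

$$|\lambda^k(i)-\chi(i)|+\big|h^k(i)-\lambda^k(i)w^k(i)-b^\infty(i)\big|\le C\rho^r\qquad\text{for all }i,\ r,\text{ and }k\ge k_r.$$

*For all sufficiently large $k$, the controls $\mu^k$ form an optimal policy, or a pair of optimal strategies in the case of a game.*

*Proof.* An update sets $w(i)=a^++\delta$, so again $w^k(i)\ge\delta r$ for $k\ge k_r$. Also $w^k(i)\le\delta+\tilde w_i^k(j)\le\delta+w^k(j)$ for $j\in N(i)$. By Assumption 2, all live clocks are at least $\overline w^k-n$.

Transform every point and copy $(t,h)$ of state $j$ into $(t,x)$, where $x=h-\chi(j)t$. This preserves (11) and subtracts $\chi(j)$ from the slopes of $j$. If the copies held by $i$ have clock $a$ and transformed costs $\tilde x$, then $i$ moves part of the way toward the point with clock $a+1$ and transformed cost

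$$T_i(\tilde x+a\chi)-(a+1)\chi(i).\tag{26}$$

By (23) and nonexpansiveness, (26) is within $\max_{j\in N(i)}|\tilde x(j)-b(j)|$ of $b(i)$. By induction, all transformed costs of each state $j$ remain within $R=\|h^0-b\|$ of $b(j)$.

A control outside $U^*(i)$ misses the optimum in (24) by a positive amount, which is multiplied by $a$ in (26). Hence there is an $a_0\ge0$, depending only on the problem, $b$, and $R$, with the following property. If $a\ge a_0$ and $\|\tilde x-b\|\le R$, only controls in $U^*(i)$ attain the optimum in (26), and (26) equals $\hat T_i\tilde x$. Taking $\tilde x=b$ shows that $\hat Tb=b$.

Let $\bar k$ be the first time at which $\overline w^k\ge a_0+n$, so that $\overline w^{\bar k}\le a_0+n+1$. From then on, the transformed iteration is exactly the iteration of section 2 for $\hat T$, with copies of the form (11) and with the controls outside $U^*(i)$ acting as dummy controls.

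The mapping $\hat T$ is piecewise affine and satisfies Assumption 1 with $\lambda^*=0$. It therefore has an error bound on the ball $\|x-b\|\le R$. Lemmas 1–4 use the cost update only from time $\bar k$ onward, so Lemma 4 applies with $D=n$. It yields a fixed point $b^\infty$ of $\hat T$ such that

$$|\lambda^k(i)-\chi(i)|+\big|h^k(i)-\chi(i)w^k(i)-b^\infty(i)\big|\le C'\,2^{-\overline w^k/K},$$

where $C'$ and $K$ are independent of the schedule. Before time $\bar k$ the left side is at most $2R/c+2R$, so by increasing $C'$ we may assume the bound for all $k$.

Replacing $\chi(i)w^k(i)$ by $\lambda^k(i)w^k(i)$ adds at most $C'\overline w^k2^{-\overline w^k/K}$. Since $\overline w^k\ge\delta r$, the stated estimate follows with $\rho=2^{-\delta/(2K)}$.

By Lemma 4, the transformed costs of the copies also converge to $b^\infty$. So for large $k$, the control $\mu^k(i)$ belongs to $U^*(i)$ and attains the optimum in $\hat T_ib^\infty$. For all large $t$, we then have

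$$T(b^\infty+t\chi)=b^\infty+(t+1)\chi,$$

with the optimum attained by $\mu^k$ at every state. This identity persists if the controls of either player are fixed at those of $\mu^k$. Fixing them therefore leaves the average cost vector equal to $\chi$, which proves optimality. □

## 4. Gauss–Seidel implementation and an example.

We return to the basic method. Suppose that the states are updated in the order $1,\dots,n$, always using current values. Each such *sweep* is a round, so Proposition 2 supplies error bounds after every sweep, with no Jacobi iterations. Under Assumption 1, the clocks differ by at most $\delta d$, and the differential costs are recovered from

$$h^k(i)-h^k(n)-\lambda^k(n)\big(w^k(i)-w^k(n)\big)\ \longrightarrow\ h^\infty(i)-h^\infty(n).$$

The estimates (8)–(10) are expressed in terms of the clocks, which advance by $\delta$ per Jacobi iteration. A sweep can advance them by more. Let $\phi$ be the largest long-run fraction of transitions $i\to j$ with $j\ge i$, over all policies, with dummy controls allowed. Since $n$ consecutive transitions cannot all lower the state, $1/n\le\phi\le1$.

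By Assumption 2, the problem of maximizing this fraction is communicating. Its Bellman equation therefore provides a vector $f\ge0$ such that

$$\phi+f(i)\ge\sum_jp_{ij}(u)\big(\mathbf 1_{\{j\ge i\}}+f(j)\big)\qquad\text{for all }i\text{ and }u\in\overline U(i).\tag{27}$$

**PROPOSITION 4.** *Under Assumption 2, after $r$ sweeps of the basic method we have $w(i)\ge(\delta/\phi)\big(r-f(i)\big)$ for all $i$.*

*Proof.* The assertion holds for $r=0$. In sweep $r$, state $i$ uses the clocks of sweep $r$ for $j<i$ and those of sweep $r-1$ for $j\ge i$. By induction over the updates and (27), its new clock is at least

$$\delta+\frac\delta\phi\min_{u\in\overline U(i)}\sum_jp_{ij}(u)\big(r-\mathbf 1_{\{j\ge i\}}-f(j)\big)\ge\frac\delta\phi\big(r-f(i)\big).\qquad\square$$

Thus, in our bounds, a sweep is asymptotically worth $1/\phi$ Jacobi iterations. For a communicating controlled queue whose length changes by exactly one at each step, $\phi=1/2$.

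For an example in which the actual rates can be compared, consider the uncontrolled cycle $n\to n-1\to\cdots\to1\to n$, with $n\ge3$.

(1) *Relative value iteration in Gauss–Seidel order.* With $g=0$, a sweep of $h(i):=T_ih-h(n)$ multiplies $h(n)$ by $-(n-1)$. The iteration diverges unless $h(n)=0$ initially.

(2) *The method of* [Ber98]*, with constant stepsize $\gamma$ and no projection.* A sweep gives $h(n)=n(\lambda^*-\lambda)$. If the update $\lambda:=\lambda+\gamma h(n)$ is executed $m$ times between sweeps, the error is multiplied by $1-mn\gamma$. No $\gamma>0$ works for all schedules.

(3) *The Jacobi iteration $h:=ch+\delta Th$.* Its subdominant eigenvalue has modulus $\big(1-2c\delta(1-\cos(2\pi/n))\big)^{1/2}$. For fixed $\delta$ and generic costs, it asymptotically needs order $n^2$ iterations to halve the error.

(4) *The basic method in Gauss–Seidel order.* After sweep $r\ge1$ we have $w(i)=\delta\big(i+(r-1)n\big)$. Let $\lambda_r(i)$ be the slope computed at $i$ in sweep $r$, and put $\lambda_r(0)=\lambda_{r-1}(n)$. For $r\ge2$, formula (3) becomes

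$$\lambda_r(i)=(1-\omega)\lambda_{r-1}(i)+\omega\lambda_r(i-1),\qquad\omega=\frac{\delta n}{c+\delta n}.$$

Every $\lambda_r(i)$ is thus an average of the slopes of the preceding sweep, with weight at least $\omega^n\ge\exp(-c/\delta)$ on $\lambda_{r-1}(n)$. For $\delta=1/2$, it follows that

$$\overline\beta_r-\underline\beta_r\le0.64\,\big(\overline\beta_{r-1}-\underline\beta_{r-1}\big)$$

for every $n$. The multichain version coincides with the basic method in this example.

## 5. Conclusions.

Attaching a clock to each cost makes average cost value iteration totally asynchronous, provided the clocks are exchanged over a strongly connected graph. When the optimal cost is independent of the initial state, the basic method has the nested error bounds and geometric convergence familiar from the synchronous method. Interpolating the copies extends geometric convergence to all finite multichain problems and turn-based games. No contraction property or common recurrent state is required.

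Our numerical constants are conservative, and we have not tested the methods computationally. For fixed $\delta$, the bound (10) allows $O(\kappa^2D^2)$ rounds per halving of the error. For weakly communicating problems, the corresponding synchronous bounds are $O(\kappa^2)$ for the relaxed iteration and $O(\kappa)$ for a restarted Halpern iteration [ZuC26]. We do not know whether a fixed local rule can attain the latter under total asynchronism.
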